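# Truncated Inner Loops and the Decidability of Convergence for Relaxed Gradient Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Ke, He and Qin asked whether gradient projection converges when the loop that computes the projection is stopped after one step. Their answer requires vanishing stepsize parameters. We study constant stepsizes and any fixed number of inner steps. The problems are strongly convex quadratic programs with rational data and a Slater point, and ties between inequalities are resolved by least index. With one inner step and normalized inequalities, convergence to the solution from every starting point is decidable in polynomial time. Without normalization, or with two or more inner steps, it is $\Pi^0_2$-hard in a fixed dimension. In these cases no system of finite, checkable certificates covers all convergent instances, or all nonconvergent ones.

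**Keywords.** Gradient projection; Relaxed projection; Outer approximation; Constant stepsize; Undecidability.

## 1. Introduction

Let $\mathbb E$ be a Euclidean space, and let $c:\mathbb E\to\mathbb R$ be a convex function whose level set $C=\{x:c(x)\le0\}$ is nonempty. We are concerned with the problem
$$\min_{x\in C}F(x),\tag{1.1}$$
where $F$ is strongly convex and $\nabla F$ is $L$-Lipschitz continuous. Its solution is denoted by $x^*$.

The iteration $x^{k+1}=P_C(x^k-\gamma\nabla F(x^k))$ converges to $x^*$ for every $\gamma\in(0,2/L)$, but $P_C$ is seldom explicit. Fukushima [7] therefore projected onto the halfspace $T(x^k)$, where
$$T(p)=\{y:c(p)+\langle\xi(p),y-p\rangle\le0\},\qquad \xi(p)\in\partial c(p).$$
Barlaud et al. [1] approximated $P_C$ by an inner loop of Haugazeau type [9], which also uses the sets $H(x,y)=\{p:\langle p-y,x-y\rangle\le0\}$. Their method converges when the inner errors are summable [5]. Fixing the length of the loop gives the following scheme.

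**Algorithm 1.1.** (Gradient projection with $m$ inner steps)

**Step 0:** Take $x^0\in\mathbb E$ and $k=0$.

**Step 1:** Put $p_0=u^k=x^k-\gamma_k\nabla F(x^k)$ and compute
$$p_{j+1}=P_{H(p_0,p_j)\cap T(p_j)}(p_0),\qquad j=0,\dots,m-1.$$

**Step 2:** Put $x^{k+1}=p_m$, increase $k$ by one, and go to Step 1.

In an experiment with a constant stepsize, Dong, Ke, He and Qin [6] found that one inner step often met their tolerance. Their Question 1 asks whether the method with $m=1$, that is,
$$x^{k+1}=P_{T(u^k)}(u^k),\tag{1.2}$$
converges. Their answer [6, Corollary 4.10] assumes that the stepsize parameters tend to zero. The same order of operations occurs in the work of Nedić [13] and, for split problems, of Yu and Wang [16].

Here we determine whether a computable criterion can settle the question for constant stepsizes. Let $F$ be a quadratic with rational coefficients. Let $C$ be given by finitely many rational inequalities $\langle r_l,x\rangle\le b_l$, $r_l\ne0$, which have a strict solution. The *plain* and *normalized* descriptions of $C$ are, respectively,
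$$c(x)=\max_l\,(\langle r_l,x\rangle-b_l),\qquad c(x)=\max_l\frac{\langle r_l,x\rangle-b_l}{\|r_l\|}.\tag{1.3}$$
We take $\xi(p)$ to be the gradient of the first affine piece attaining the maximum at $p$.

**Theorem 1.2.** *Fix $m\ge1$ and one of the descriptions* (1.3). *Consider the problem of deciding, from these data and a rational $\gamma\in(0,2/L)$, whether Algorithm 1.1 with $\gamma_k\equiv\gamma$ converges to $x^*$ from every starting point.*

(i) *For $m=1$ and the normalized description, the problem is solvable in polynomial time.*

(ii) *In every other case it is $\Pi^0_2$-hard, so neither its positive nor its negative instances are computably enumerable. This holds with $\gamma=1/2$, a fixed $F$ of condition number at most $2$, and a fixed number of inequalities.*

In the instances used for (ii), either every orbit converges linearly to $x^*$, or an open set of starting points gives orbits that have no limit and stay away from $C$. For $m=1$, the same instances work for all constant stepsizes in $(0,1/2]$. They also show that the rate of convergence is undecidable for $\gamma_k=(k+4)^{-1/2}$.

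Earlier lower bounds for related methods are quantitative. Goffin [8] gave exponentially slow instances of the relaxation method, and Pang [14] proved sublinear lower bounds for Haugazeau's loop. Blondel et al. [3] proved that global convergence of general piecewise affine maps is undecidable, and Ben-Amram [2] proved $\Pi^0_2$-completeness of mortality over the integers. Hardness results are also known for online gradient descent [4] and model predictive control [11].

Those constructions do not directly apply to (1.2). In our instances every affine branch of (1.2) is a strict contraction, every halfspace contains $x^*$, and one vector determines both when a branch is used and how it moves the iterate. We borrow the idea of restarting a counter machine with a growing time budget from [3, 10]. The main new step is the simulation in Section 4, which controls the orbit from an arbitrary starting point.

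Section 2 collects the tools. Section 3 proves Theorem 1.2(i) and gives an example that motivates the construction. Section 4 contains the simulation. Section 5 applies it to prove Theorem 1.2(ii), together with a version for prescribed starting points that does not depend on the rule for ties.

## 2. Preliminaries and Assumptions

If $c(p)>0$, then $P_{T(p)}(p)=p-c(p)\xi(p)/\|\xi(p)\|^2$. Otherwise $P_{T(p)}(p)=p$. The following estimate for Haugazeau's loop is standard.

**Lemma 2.1.** *In Algorithm 1.1, for $y\in C$ and $0\le j<m$,*
$$\|p_m-y\|^2\le\|p_0-y\|^2-\|p_0-p_j\|^2-\operatorname{dist}(p_j,T(p_j))^2.$$

*Proof.* By induction and the variational characterization of projections, $C\subset H(p_0,p_l)$ for all $l$. Every $v\in H(p_0,p_l)$ satisfies $\|p_0-v\|^2\ge\|p_0-p_l\|^2+\|p_l-v\|^2$. Use this with $l=m$, $v=y$, and then with $v=p_{l+1}$ for $l=j,\dots,m-1$. □

**Lemma 2.2.** *Every positive rational number is a sum of four rational squares. Every positive definite rational $n\times n$ matrix equals $E^TE$ for a rational $4n\times n$ matrix $E$. Both representations can be computed.*

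*Proof.* Write $a/b=ab/b^2$ and use Lagrange's four-square theorem. For a matrix, apply this to the diagonal entries of its rational $LDL^T$ factorization. □

A *counter machine* has finitely many counters with values in $\{0,1,2,\dots\}$ and finitely many instructions. An instruction either increments a counter, or branches according to whether a counter is zero and decrements it if it is not, or halts.

**Lemma 2.3.** [12, 15] *There is a counter machine $U$ with the following properties. Here $U(e,n)$ is its computation with $e,n$ in the first two counters and zero in the others.*

(i) *The set $\mathrm{Tot}=\{e:U(e,n)\text{ halts for all }n\ge1\}$ is $\Pi^0_2$-complete. In particular, neither this set nor its complement is computably enumerable.*

(ii) *For some $e$, the set $\{n\ge1:U(e,n)\text{ halts}\}$ is undecidable.*

**Assumption 2.4.** Throughout, $c$ is the maximum of an ordered finite list of affine pieces. The first maximal piece at $p$ is said to be *selected*, and $\xi(p)$ is its gradient.

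**Definition 2.5.** Put $\pi_k=\prod_{j<k}(1-\gamma_j)$. The stepsizes are *admissible* if $1/2\ge\gamma_0\ge\gamma_1\ge\dots>0$, and $\pi_k/\gamma_k$ is nonincreasing with limit zero.

Admissible stepsizes satisfy $\gamma_{k+1}\ge(1-\gamma_k)\gamma_k\ge\gamma_k/2$ and $\sum_k\gamma_k=\infty$. Every constant in $(0,1/2]$ is admissible. So is $\gamma_k=(k+4)^{-1/2}$, for which $\pi_k=O(\exp(-2\sqrt k))$.

## 3. Motivations

We begin with the case in which a complete criterion exists.

**Proposition 3.1.** *Let $F$ be a strongly convex quadratic, let $c$ be normalized, and let $\gamma_k\equiv\gamma\in(0,2/L)$. The following are equivalent for* (1.2).

(a) *Some orbit converges to $x^*$.*

(b) *The point $x^*$ minimizes $F$ over one of the halfspaces $H_l=\{x:\langle r_l,x\rangle\le b_l\}$.*

(c) *Every orbit satisfies $\|x^{k+1}-x^*\|\le\theta\|x^k-x^*\|$, where $\theta=\|I-\gamma\nabla^2F\|<1$.*

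*Proof.* Put $u^*=x^*-\gamma\nabla F(x^*)$. Statement (b) means that $x^*=P_{H_l}(u^*)$ for some $l$. Under (a), some halfspace is used infinitely often, and passing to the limit gives (b).

Assume (b). If $u^*=x^*$, then $\|x^{k+1}-x^*\|\le\|u^k-u^*\|$. Otherwise $x^*$ lies on the boundary of $H_l$. Normalization makes $T(u^k)$ a farthest listed halfspace from $u^k$. Lemma 2.1 and Pythagoras' theorem then give
$$\|x^{k+1}-x^*\|^2\le\|u^k-x^*\|^2-\operatorname{dist}(u^k,H_l)^2=\|P_{H_l}u^k-x^*\|^2\le\|u^k-u^*\|^2.$$
In both cases (c) follows. Clearly (c) implies (a). □

To test (b), minimize $F$ over each $H_l$ by rational linear algebra and check whether one of the minimizers lies in $C$. This proves Theorem 1.2(i).

The criterion fails without normalization.

**Example 3.2.** Write $x=(h,z)\in\mathbb R\times\mathbb R^2$. Take $\gamma=1/2$, $g_1=(1,0)$, $g_2=(-3/5,4/5)$, and
$$F(h,z)=\tfrac12(h-1)^2+\tfrac12\|z\|^2,\tag{3.1}$$
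$$c(h,z)=\max\{h,\ h+\langle g_1,z\rangle,\ h+\langle g_2,z\rangle,\ -10\langle g_1,z\rangle,\ -10\langle g_2,z\rangle\}.$$
The solution $x^*=0$ minimizes $F$ over $\{h\le0\}$, so (b) holds.

Suppose that $0\le h^k\le1$, $\|z^k\|\le1/100$ and $\langle g_i,z^k\rangle>0=\langle g_j,z^k\rangle$, where $\{i,j\}=\{1,2\}$. Then (1.2) selects $h+\langle g_i,z\rangle$, and $x^{k+1}=u^k-\mu(1,g_i)$ with $\mu\ge1/4$ and $h^{k+1}\in[0,1]$. At $u^{k+1}$, the piece $-10\langle g_i,z\rangle$ is at least $5\mu-1/40$, while the others are at most $1+3\mu/10$. It is therefore selected, and
$$h^{k+2}\in[1/2,1],\qquad z^{k+2}=\tfrac14P_{g_i^\perp}z^k.$$
The hypotheses now hold with $i$ and $j$ exchanged. Thus the orbit from $h^0=0$, $z^0=(4,3)/500$ does not converge to $x^*$.

In this example, the first projection adds a large displacement to $z$ and the second removes it exactly. The small remainder determines the next selection. This suggests the following question.

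**Question.** Can the remainder be made to follow a prescribed rule, whatever the starting point?

## 4. A Simulation by Relaxed Projections

We answer this question for the following class of rules.

**Definition 4.1.** A *projection system* in $\mathbb R^N$ is a finite ordered list $(V_i,g_i)_{i\in\mathcal I}$. The $V_i$ are subspaces with rational bases and a common codimension $J\ge3$. The vectors $g_i\in V_i^\perp$ are rational and linearly independent, and they have a common length, at least $1$.

The *run* from $z$ is defined as follows. If $\max_i\langle g_i,z\rangle\le0$, it ends. Otherwise it continues from $P_{V_i}z$, where $i$ is the first maximizer. A run is *strict* if the maximizer is unique at every move.

Multiplying $z$ by a positive number does not change the indices in its run. The next lemma splits each $P_{V_i}$ into hyperplane projections whose order can be enforced.

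**Lemma 4.2.** *From a projection system one can compute rational numbers $\eta,\delta\in(0,1/2]$ and rational vectors $\sigma,a_\alpha,v_\alpha$, for $\alpha=(i,t)\in\mathcal I\times\{1,\dots,J\}$, with the following properties. Write $P_\alpha=P_{a_\alpha^\perp}$ and $v_{i,J+1}=0$.*

(a) *The vectors $a_{i,1},\dots,a_{i,J}$ form an orthogonal basis of $V_i^\perp$.*

(b) *$v_{i,1}=-g_i$ and $P_{i,t}v_{i,t}=\eta v_{i,t+1}$.*

(c) *If $\|v-v_\alpha\|\le\delta$, then $\langle a_\alpha,v\rangle\ge\delta$ and $\langle a_\alpha,v\rangle>(1+\delta)\langle a_{\alpha'},v\rangle$ for all $\alpha'\ne\alpha$.*

(d) *$\langle a_\alpha,\sigma\rangle<0$ for all $\alpha$.*

*Proof.* Extend $w_{i,1}=-g_i$ to a rational orthogonal basis $w_{i,1},\dots,w_{i,J}$ of $V_i^\perp$. We may arrange that no two of all the $w_\alpha$ are parallel. Indeed, the $g_i$ are independent, and two other vectors $w,w'$ of one basis can be replaced by
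$$w+\tau w',\qquad w'-\tau\frac{\|w'\|^2}{\|w\|^2}w.$$
For all but finitely many rational $\tau$, these avoid any given finite set of lines.

Choose a rational $\sigma$, orthogonal to no $w_\alpha$, with $\langle g_i,\sigma\rangle>0$ for all $i$. After changing signs for $t\ge2$, we have $\langle w_\alpha,\sigma\rangle<0$ for all $\alpha$. By the strict Cauchy–Schwarz inequality, positive rationals $\chi_\alpha$ close enough to $1/\|w_\alpha\|$ satisfy
$$\chi_\alpha\|w_\alpha\|^2>\chi_{\alpha'}\langle w_{\alpha'},w_\alpha\rangle\qquad(\alpha'\ne\alpha).$$

Put $w_{i,J+1}=0$ and $v_{i,1}=w_{i,1}$, and define recursively
$$a_{i,t}=\chi_{i,t}(v_{i,t}-\eta w_{i,t+1}),\qquad v_{i,t+1}=P_{i,t}w_{i,t+1}.$$
Since $P_{i,t}a_{i,t}=0$, (b) holds. As $\eta\to0$, induction gives $v_\alpha\to w_\alpha$ and $a_\alpha\to\chi_\alpha w_\alpha\neq0$. Hence (c) and (d) hold if first $\eta$ and then $\delta$ is small enough.

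By another induction, $a_{i,t}$ and $v_{i,t+1}$ lie in the span of $w_{i,1},\dots,w_{i,t+1}$, and both $v_{i,t}$ and $w_{i,t+1}$ are orthogonal to $a_{i,1},\dots,a_{i,t-1}$. This gives (a). Each choice can be ensured by finitely many strict rational inequalities, so it can be found by enumeration. □

Fix an integer $G\ge\max_\alpha\{\|a_\alpha\|,\|v_\alpha\|+1\}$, and set
$$\varepsilon=\frac{\delta\eta^J}{4G^2},\qquad D=N\Big(G+\frac1\varepsilon\Big),\qquad W=\frac{2^J(J+1+2DG)}{\varepsilon},\qquad\beta=\frac1{2WG}.$$
On $\mathbb R\times\mathbb R^N$, take $F$ as in (3.1). Let $c$ be the maximum of the following pieces, in this order:
$$\begin{array}{lll}
\text{base:}&h,&\\
\text{triggers:}&h+\langle g_i,z\rangle,&i\in\mathcal I,\\
\text{guards:}&\omega_j^\pm(h/3\pm Dz_j),&1\le j\le N,\\
\text{chain pieces:}&\omega_\alpha W\langle a_\alpha,z\rangle,&\alpha\in\mathcal I\times\{1,\dots,J\}.
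\end{array}\tag{4.1}$$
The weights $\omega$ are arbitrary numbers in $[1,1+\delta]$. We take them equal to $1$ except in Section 5.2.

The point $(h,\sigma)$ is a Slater point when $h$ is sufficiently negative. Since $0\in C\subset\{h\le0\}$, the solution is $x^*=0$.

For the rest of this section, $x^k=(h^k,z^k)$ is generated by (1.2) with admissible stepsizes. We write
$$u^k=(\hat h^k,\hat z^k)=\big((1-\gamma_k)h^k+\gamma_k,\ (1-\gamma_k)z^k\big).$$
Iteration $k$ is a *launch of $i$* if $c(u^k)>0$ and trigger $i$ is selected.

**Lemma 4.3.** *If iteration $k$ is not a launch, then*
$$\|z^{k+1}\|\le(1-\gamma_k)\|z^k\|,\qquad h^{k+1}\ge\min\{0,\ \hat h^k-\|z^k\|/D\}.$$

*Proof.* This is immediate if $c(u^k)\le0$, or if the base or a chain piece is selected. Suppose that the guard $\omega(h/3+sDz_j)$, $s=\pm1$, is selected with a positive value. We omit the index $k$.

If $\hat h\ge0$, comparison with the base and $\omega\le3/2$ give $sD\hat z_j\ge\hat h/3$. If $\hat h<0$, positivity gives $sD\hat z_j>|\hat h|/3$. In either case $s\hat z_j=|\hat z_j|$, and the projection subtracts $\mu/3$ from $\hat h$ and $sD\mu$ from $\hat z_j$, where
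$$0<\mu=\frac{\hat h/3+D|\hat z_j|}{1/9+D^2}\le\frac{2|\hat z_j|}{D}.$$
Both claims follow. □

**Lemma 4.4.** *If iteration $k$ is a launch of $i$, then $\hat h^k>0$ and*
$$\hat h^k/4\le h^{k+1}\le\hat h^k,\qquad \varepsilon\hat h^k\le\|z^{k+1}\|\le\hat h^k.\tag{4.2}$$
*If also $h^k\ge0$, then the chain piece $(i,t)$ is positive and uniquely maximal at $u^{k+t}$ for $t=1,\dots,J$. Moreover, $h^{k+t+1}\ge\gamma_{k+t}$ for these $t$, and*
$$z^{k+J+1}=\frac{\pi_{k+J+1}}{\pi_k}P_{V_i}z^k.\tag{4.3}$$

*Proof.* Write $\hat h=\hat h^k$ and $\hat z=\hat z^k$. The base precedes the triggers, so $\langle g_i,\hat z\rangle>0$. Since $c(u^k)>0$ and the weights are at least $1$, comparison with the guards gives
$$\hat h+G\|\hat z\|\ge c(u^k)\ge\hat h/3+(D/N)\|\hat z\|.$$
Thus $0<\|\hat z\|\le\varepsilon\hat h$. We have
$$x^{k+1}=u^k-\mu(1,g_i),\qquad\mu=\frac{\hat h+\langle g_i,\hat z\rangle}{1+\|g_i\|^2}.$$
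From $1\le\|g_i\|\le G$ and $G\varepsilon\le1/4$ we obtain
$$2\varepsilon\hat h\le\frac{\hat h}{2G^2}\le\mu\le\mu\|g_i\|\le\frac34\hat h.$$
This proves (4.2).

Now let $h^k\ge0$, so that $\hat h\ge\gamma_k$. Put $\theta_t=\prod_{j=1}^t(1-\gamma_{k+j})\in[2^{-J},1]$, $\zeta_1=\hat z$ and $\zeta_{t+1}=P_{i,t}\zeta_t$. We show by induction on $t\le J$ that
$$\gamma_{k+t}\le\hat h^{k+t}\le(t+1)\hat h,\qquad\hat z^{k+t}=\theta_t(\mu\eta^{t-1}v_{i,t}+\zeta_t).\tag{4.4}$$
For $t=1$ this follows from the formula for $x^{k+1}$.

Assume (4.4), and write $\hat z^{k+t}=\kappa v$ with $\kappa=\theta_t\mu\eta^{t-1}$. Then
$$\|v-v_{i,t}\|\le2G^2\varepsilon\eta^{-J}\le\delta,\qquad \kappa\delta\ge2^{1-J}\varepsilon\hat h,\qquad\|\hat z^{k+t}\|\le G\hat h.$$
By Lemma 4.2(c), the chain piece $(i,t)$ exceeds all other chain pieces, and its value is at least
$$W\kappa\delta\ge2(J+1+2DG)\hat h.$$
The base, triggers and guards are at most $(J+1+2DG)\hat h$. Hence $x^{k+t+1}=(\hat h^{k+t},P_{i,t}\hat z^{k+t})$.

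For $t<J$, Lemma 4.2(b) now gives (4.4) with $t+1$ in place of $t$. For $t=J$, it gives $z^{k+J+1}=\theta_J\zeta_{J+1}$. By Lemma 4.2(a), $\zeta_{J+1}=P_{V_i}\hat z$, which is (4.3). □

**Theorem 4.5.** *For* (3.1), (4.1) *and any admissible stepsizes, iteration* (1.2) *has the following properties.*

(i) *If every run of the projection system is finite, then for each $x^0$ there is $\bar z$ such that $x^k=(0,\pi_k\bar z)$ for all large $k$.*

(ii) *Suppose that $h^0\ge0$, $\|z^0\|\le\beta\gamma_0$, and the run from $z^0$ is infinite. Then*
$$\operatorname{dist}(x^{k+1},C)\ge h^{k+1}\ge\gamma_k/4\qquad(k\ge0).$$
*If the stepsize is constant, the orbit has no limit. If the run is strict, there is a unique maximal piece at every $u^k$.*

*Proof.* Divide the iterations into consecutive blocks. A block starting at $k$ has length $J+1$ if iteration $k$ is a launch and $h^k\ge0$. Otherwise it has length one. Call a block *exceptional* if it is a launch with $h^k<0$.

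For a nonexceptional block from $k$ to $k'$, Lemmas 4.3 and 4.4 give
$$\frac{\|z^{k'}\|}{\pi_{k'}}\le\frac{\|z^k\|}{\pi_k},\qquad\text{and hence}\qquad\frac{\|z^{k'}\|}{\gamma_{k'}}\le\frac{\|z^k\|}{\gamma_k}.\tag{4.5}$$

We first show that all sufficiently late block starts satisfy
$$h^k\ge0,\qquad\|z^k\|\le2\gamma_k.\tag{4.6}$$
By (4.5), the two lemmas and $D\ge2$, this property passes from one block start to the next. It also holds after an exceptional block, because (4.2) then gives $h^{k+1}>0$ and $\|z^{k+1}\|\le\hat h^k<\gamma_k\le2\gamma_{k+1}$.

Suppose that (4.6) never holds at a block start. Then no block is exceptional, and (4.5) gives $\|z^k\|/\gamma_k\to0$ along block starts. So all late blocks start with $h^k<0$ and are single iterations that are not launches. Lemma 4.3 yields
$$0>h^{k+1}\ge\hat h^k-\gamma_k/2\ge h^k+\gamma_k/2$$
for all large $k$. This contradicts $\sum_k\gamma_k=\infty$.

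Thus (4.6) eventually holds, and no later block is exceptional. By (4.5) and $\pi_k/\gamma_k\to0$, some block start satisfies
$$h^k\ge0,\qquad\|z^k\|\le\beta\gamma_k,\tag{4.7}$$
and then so do all later ones.

Under (4.7) we have $\hat h^k\ge\gamma_k>0$. The guards at $u^k$ are at most $\frac32(\frac13+D\beta)\hat h^k<\hat h^k$, and the chain pieces are at most $\frac34\hat h^k$. There are two cases.

*Case 1:* $\max_i\langle g_i,z^k\rangle\le0$. The base is selected and $x^{k+1}=(0,(1-\gamma_k)z^k)$. This case then repeats forever.

*Case 2:* $\max_i\langle g_i,z^k\rangle>0$. The first maximizer is launched. By (4.3), the block performs one move of the run, up to a positive factor.

If all runs are finite, Case 1 is reached, which proves (i).

In (ii), (4.7) holds from the start and Case 2 always occurs. Lemma 4.4 gives the lower bound and, for a strict run, the uniqueness assertion. For a constant stepsize $\gamma$, we have $z^k\to0$ along block starts, whereas $\|z^{k+1}\|\ge\varepsilon\gamma$ there. So the orbit has no limit. □

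## 5. Some Applications

We now encode counter machines in projection systems and apply Theorem 4.5.

### 5.1. One inner step.

**Lemma 5.1.** *From $e$ one can compute a projection system, with $N$, $J$ and $|\mathcal I|$ independent of $e$, such that:*

(i) *if $e\in\mathrm{Tot}$, every run is finite;*

(ii) *if $e\notin\mathrm{Tot}$, all runs from some nonempty open cone are infinite and strict.*

*Proof.* Add three counters to $U$, called input, budget and clock, and consider this program.

1. If the input is zero, stop.
2. If the budget is zero, stop.
3. In one operation, increment the budget and copy it to the clock, load $e$ and a copy of the input into the first two counters of $U$, and clear its other counters.
4. Execute $U$ from its first instruction. Before each instruction, go to line 1 if the clock is zero, and decrement the clock otherwise. Stop if $U$ halts.

In the flow graph, every stop leads to a vertex $q_*$ with no outgoing edge.

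*Linear encoding.* Use a vector $y=(y_0,\dots,y_{d-1})$, with one coordinate $y_j$, $j\ge1$, for each counter. For $y_0\ne0$, the value of counter $j$ is the least integer $n\ge0$ with $|y_j/y_0|\le2^{n+1}$.

Each edge carries a rational matrix $M$ that performs its operation. An increment doubles $y_j$, a decrement halves it, and a copy copies the coordinate. Loading a constant $n\geq 0$ sets $y_j=3\cdot2^{n-1}y_0$. No operation changes $y_0$.

Each edge also carries a linear form $\varphi$. At a test of counter $j$, the zero edge has $\varphi(y)=2y_0$ and the other edge has $\varphi(y)=y_j$. All remaining edges have $\varphi(y)=y_0$. List the zero edges first. For $y_0\ne0$, the first outgoing edge that maximizes $|\varphi(y)|$ is then the correct one.

Finally, follow each edge by two auxiliary edges with $M=I$ and $\varphi(y)=y_0$. The resulting graph has no loops and at most one edge between any two vertices.

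*The projection system.* Form a symmetric matrix $\Gamma$ of $d\times d$ blocks indexed by the vertices. Its diagonal blocks are $I$. For an edge $q\to q'$ with matrix $M$, put $\Gamma_{q'q}=\lambda M$ and $\Gamma_{qq'}=\lambda M^T$. All other blocks vanish.

For a small rational $\lambda>0$, $\Gamma$ is positive definite. Write $\Gamma=E^TE$ as in Lemma 2.2, and let $E_q$ be the block of columns belonging to $q$. Since $E_{q'}^TE_{q'}=I$, every edge $q\to q'$ satisfies
$$P_{\operatorname{ran}E_{q'}}E_qy=\lambda E_{q'}My.\tag{5.1}$$

Let $\mathcal I$ consist of the edges, each taken with both signs, in the order above. For $i=(q\to q',\pm)$, put $V_i=\operatorname{ran}E_{q'}$. As $E$ has independent columns, there is a rational $g_i$ with
$$\langle g_i,E_qy\rangle=\pm\varphi(y)\quad\text{for all }y,\qquad g_i\perp\operatorname{ran}E_{q''}\quad(q''\ne q).$$
In particular, $g_i\in V_i^\perp$.

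For each $i$, append four coordinates in which $E$ and all the other $g_{i'}$ vanish. By Lemma 2.2, we can fill them in so that the $g_i$ have a common length, larger than $1$ and than all their previous lengths. The $g_i$ and the columns of $E$ are then jointly linearly independent. This is a projection system, and its size does not depend on $e$.

*The runs.* After its first move, any run is at a point $E_qy$. By (5.1), it then follows the encoded program, up to positive factors. If $y_0=0$, it ends by the time it meets an auxiliary edge.

Consider an infinite run, so that $y_0\ne0$. Tests and decrements are represented correctly for every such $y$. The clock therefore forces a return to line 1. After a passage through lines 1–3, every ratio $|y_j/y_0|$, $j\ge1$, exceeds $1$. This property persists and makes increments correct as well.

From then on, the run simulates $U(e,n)$ for one fixed $n\ge1$, with budgets tending to infinity. Hence $U(e,n)$ does not halt. This proves (i).

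For (ii), let $U(e,n)$ fail to halt, where $n\ge1$. Let $q_1$ be the vertex of line 1, and put
$$z(n)=E_{q_1}(1,\ 3\cdot2^{n-1},\dots,3\cdot2^{n-1})^T.\tag{5.2}$$
Every $z$ near $z(n)$ has the same unique first move. This move leads to a point $E_qy$ with $2^n<y_j/y_0<2^{n+1}$ for all $j\ge1$. The run then simulates $U(e,n)$ forever. No ratio is ever a power of two, so the run is strict. The positive multiples of this neighborhood form the required cone. □

**Theorem 5.2.** *Let $F$ be given by* (3.1). *From $e$ one can compute a rational plain description $c$ with a Slater point and with $x^*=0$. Its dimension and number of pieces do not depend on $e$. Under Assumption 2.4, for every admissible stepsize sequence, iteration* (1.2) *behaves as follows.*

(i) *If $e\in\mathrm{Tot}$, then $\|x^k-x^*\|=O(\pi_k)$ from every starting point, with a constant depending on the orbit.*

(ii) *If $e\notin\mathrm{Tot}$, then $\operatorname{dist}(x^{k+1},C)\ge\gamma_k/4$ for all $k$, from every point of a nonempty open set. These orbits meet no ties. For a constant stepsize, they have no limit.*

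*Proof.* Apply Theorem 4.5 to the system of Lemma 5.1. In (ii), take $0<h^0<1$, and take $z^0$ in the open cone with $\|z^0\|<\beta\gamma_0$. □

With Lemma 2.3(i), this proves Theorem 1.2(ii) for $m=1$.

**Remark 5.3.** Theorem 5.2 has two further consequences.

(i) Add a variable $t$ that does not occur in $c$, and add $2t^2$ to $F$. Then $L=4$ and $t^{k+1}=(1-4\gamma)t^k$. The alternative between convergence and nonconvergence now holds simultaneously for all constant $\gamma\in(0,2/L)$. This includes the stepsize $1/(1.05L)$ of [6, Example 3.4].

(ii) For $\gamma_k=(k+4)^{-1/2}$, no algorithm can distinguish the instances with error $O(\exp(-2\sqrt k))$ from every starting point from those with error $\Omega(k^{-1/2})$ on an open set.

### 5.2. Several inner steps.

We use additional variables to occupy the first $m-1$ inner steps. They also allow us to give all the gradients the same length.

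*Proof of Theorem 1.2(ii) for $m\ge2$.* Let $\langle r_l,x\rangle$ be the pieces in Theorem 5.2. Introduce $s\in\mathbb R^{m-1}$ and the vector $R$ with entries $R_j=3^{m-j}$. Set
$$\tilde F(x,s)=F(x)+\|s-R\|^2,$$
$$\tilde c(x,s)=\max\Big\{\max_l\omega_l\big(\langle r_l,x\rangle-t_l\langle R,s\rangle\big),\ \max_jKs_j\Big\}.$$

For the plain description, take $t_l=0$, $\omega_l=1$ and an integer $K\ge\max_l\|r_l\|$.

For the normalized description, let $g$ be the common length of the $g_i$, and let $\tau$ be a large integer. Give the base and the triggers the respective rational values
$$t_+=\tau+\frac{g^2}{4\tau\|R\|^2},\qquad t_-=\tau-\frac{g^2}{4\tau\|R\|^2}>0.$$
Their vectors $(r_l,-t_lR)$ then have a common length $K$, which exceeds every $\|r_l\|$ when $\tau$ is large. For each remaining piece, choose a rational $t_l\ge0$ so that $\|(r_l,-t_lR)\|\in[K/(1+\delta),K]$. Put $\omega_l=K/\|(r_l,-t_lR)\|$ for all $l$. Then $\tilde c/K$ is the normalized description of a rational system, and it generates the same iterates as $\tilde c$.

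In both cases, all gradients of $\tilde c$ have length at most $K$, and $c(x)=\max_l\omega_l\langle r_l,x\rangle$ has the form (4.1). A Slater point of $c$, together with slightly negative $s_j$, is a Slater point of $\tilde c$. Feasible points have $s\le0$ and $h\le0$, so the solution is zero.

Take $\gamma=1/2=1/L$. Whatever $s^k$ is, the inner loop starts at
$$p_0=(u^k,R),\qquad u^k=\tfrac12\big(x^k+(1,0)\big).$$
Let $R^{(j)}$ be $R$ with its first $j$ entries replaced by zero.

*The first $m-1$ inner steps.* Suppose that $1\le j<m$, $p_{j-1}=(u^k,R^{(j-1)})$ and $\|u^k\|<R_j$. Then $Ks_j$ is uniquely maximal at $p_{j-1}$. The point $(u^k,R^{(j)})$ satisfies the defining inequalities of $H(p_0,p_{j-1})$ and $\{s_j\le0\}$ with equality. Subtracting it from $p_0$ leaves a nonnegative combination of their outer normals. It is therefore $p_j$. Since the $R_j$ decrease, we obtain
$$\|u^k\|<R_j\quad\Longrightarrow\quad p_j=(u^k,R^{(j)}).\tag{5.3}$$

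*The last inner step.* Let $\|u^k\|<R_{m-1}=3$, so that $p_{m-1}=(u^k,0)$. If $c(u^k)\le0$, then $p_m=p_{m-1}$. Otherwise $\tilde c$ selects the same index $l$ as $c$. Let $x'=u^k-\mu r_l$ be the result of (1.2) for $c$. Both constraints of the last projection hold with equality at $(x',0)$, and
$$p_0-(x',0)=\mu(r_l,-t_lR)+(1+\mu t_l)(0,R).$$
Hence $p_m=(x',0)$. Thus, whenever $\|u^k\|<3$, an outer iteration performs one step of (1.2) and sets $s=0$.

*Arbitrary starting points.* We show by induction on $j=1,\dots,m-1$ that $\|u^k\|<R_j$ for all large $k$. For large $k$ we have $p_{j-1}=(u^k,R^{(j-1)})$. This is trivial for $j=1$, and otherwise it follows from (5.3) and the induction hypothesis. Consequently,
$$\operatorname{dist}(p_{j-1},T(p_{j-1}))\ge\tilde c(p_{j-1})/K\ge R_j.$$
Lemma 2.1 with $y=0$ gives $\|x^{k+1}\|^2\le\|u^k\|^2+\|R^{(j)}\|^2$. It follows that
$$\|u^{k+1}\|\le\tfrac12\big(\|u^k\|+\|R^{(j)}\|+1\big),\qquad\limsup_k\|u^k\|\le1+\|R^{(j)}\|<R_j.$$
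This completes the induction, so every orbit eventually follows (1.2).

If $e\in\mathrm{Tot}$, Theorem 4.5 and Lemma 5.1 now give linear convergence to zero from every starting point.

If $e\notin\mathrm{Tot}$, take $x^0$ in the open set used for Theorem 5.2(ii), and take any $s^0$. Then $\|u^0\|<3$. This bound persists because (1.2) gives $\|x^{k+1}\|\le\|u^k\|$. By Theorem 4.5(ii), the orbit has no limit, and $h^k\ge1/8$ for $k\ge1$. Lemma 2.3(i) completes the proof. □

### 5.3. A single instance without ties.

The convergent orbits above may use Assumption 2.4. For prescribed starting points, this dependence can be removed.

**Theorem 5.4.** *Let $\gamma\in(0,1/2]$ be rational, and let $F$ be given by* (3.1). *There are a rational plain description $c$ with a Slater point and a computable sequence of rational points $x^0(n)$ with the following properties for* (1.2) *with stepsize $\gamma$.*

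(i) *Along each of these orbits, $c$ is differentiable at every $u^k$.*

(ii) *The set of $n$ for which $x^k\to x^*$ is undecidable.*

(iii) *For the $n$ in this set, no total computable function of $n$ bounds the first $k\ge1$ with $\|x^k-x^*\|<\gamma/4$.*

*Proof.* Take $e$ from Lemma 2.3(ii), and use the system of Lemma 5.1. By the linear independence established there, we can choose a rational $g_*$ such that:

- $\langle g_*,E_{q_*}y\rangle$ is a positive multiple of $y_0$;
- $g_*\perp\operatorname{ran}E_q$ for $q\ne q_*$;
- $\langle g_*,g_i\rangle>0$ for all $i$.

Scale it so that $\|g_*\|\le\beta\gamma/2$, and add the piece $h+\langle g_*,z\rangle$ to (4.1). Slater's condition and the solution $x^*=0$ are preserved. Let $x^0(n)=(0,z^0)$, where $z^0$ is a positive rational multiple of (5.2) with $\|z^0\|<\gamma\|g_*\|/2$.

The run from $z^0$ is strict, and it reaches $q_*$ exactly when $U(e,n)$ halts. Until then the new piece is never maximal. At block starts it equals the base, and within blocks it obeys the bound used for the triggers in Lemma 4.4. So if $U(e,n)$ does not halt, the conclusions of Theorem 4.5(ii) hold.

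Suppose that the run reaches $q_*$ at a block start $k$. Then $\langle g_i,z^k\rangle=0$ for all $i$ and $\langle g_*,z^k\rangle>0$, so the new piece is uniquely maximal. All iterates and trial points lie in the unit ball, and $\hat h^k\ge\gamma$. Therefore
$$z^{k+1}=\hat z^k-\mu g_*,\qquad\gamma/2\le\mu\le1.$$
Since $\|\hat z^k\|<\gamma\|g_*\|/2$, the vector $z^{k+1}$ has a negative inner product with $g_*$ and with every $g_i$. Also $h^{k+1}=-\langle g_*,z^{k+1}\rangle>0$ and $\|z^{k+1}\|\le\beta\gamma$. From then on the base is uniquely maximal, and the orbit converges to zero.

This proves (i) and (ii). The nonconvergent orbits satisfy $\|x^k\|\ge\gamma/4$ for all $k\ge1$. A bound as in (iii) would therefore decide whether $U(e,n)$ halts. □

## 6. Concluding Remarks

For rational strongly convex quadratic programs, a constant stepsize and ties resolved by least index, the question of [6] has a simple complete answer when the inequalities are normalized. No computable criterion exists if normalization is dropped, or if the single inner step is replaced by any larger fixed number. In those cases, every sufficient condition with finite, mechanically checkable certificates misses some globally convergent instances.

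These are worst-case results in exact arithmetic. The dimension is fixed but large, and the coefficients of the constraints vary widely in size. The results do not cover smooth constraint functions, or the plain description with $m=1$ and rows of nearly equal length.
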